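# A SHARP LOWER BOUND FOR LOG-EXPONENTIAL MAJORIZATION ON POLYHEDRAL SYLVESTER PROBLEMS UNDER EVERY SMOOTHING SCHEDULE

Claude

*Autonomous unpublished manuscript*

**Abstract:** An, Giles, Nam and Rector combined log-exponential smoothing with distance majorization to find the smallest ball intersecting finitely many convex sets, and left the convergence rate open. We determine the worst-case rate for polyhedral problems in $\mathbb R^n$, $n\ge3$, with positive optimal radius, when the subproblems are solved exactly. Put $\nu=2^{n-1}-2$. We construct $2n+2$ congruent axis-parallel cubes with $O(n)$-bit integer data and a unique optimal center. From a whole box of starting points, and for every choice of the smoothing parameters, the $k$th iterate is at distance at least $12k^{-1/\nu}$ from that center. Absolute accuracy $1$ therefore requires doubly exponentially many iterations. The exponent is sharp, since geometrically decreasing parameters give the rate $O(k^{-1/\nu})$ on every problem of this class. In contrast, when the center is unique, the minimizers of the smoothed function with parameter $p$ lie within $O(p\ln(1/p))$ of it.

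**Key words.** generalized Sylvester problem; log-exponential smoothing; minimization majorization algorithm; lower bound; error bound.

## 1 Introduction

In 1857 Sylvester [11] asked for the least circle containing a given finite set of points. Replacing the points by convex sets leads to the *smallest intersecting ball problem*. An, Giles, Nam and Rector [1] approached this problem by combining the log-exponential smoothing of [14] with the distance majorization of [5]. Each iteration projects the current point onto the target sets and solves a smoothed enclosing ball problem for the projections. For a fixed smoothing parameter and exact subproblem solutions, they proved that a subsequence of the iterates converges to a minimizer of the smoothed function. They observed fast convergence on axis-parallel cubes when the parameter decreases geometrically, and left the convergence rate for future work.

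The goal of this paper is to find how fast this algorithm can be made by any choice of its smoothing parameters. Throughout, the optimal radius is positive and the subproblems are solved exactly. For $n\ge3$ put
$$\nu:=2^{n-1}-2 .$$
Our main result, Theorem 5.5, gives $2n+2$ congruent axis-parallel cubes in $\mathbb R^n$ with $O(n)$-bit integer data, together with a box of starting points. After $k$ iterations, the error in the center is at least $12k^{-1/\nu}$, and the error in the radius is at least a constant times $k^{-1-2/\nu}$. The smoothing parameters are arbitrary: they may oscillate, and they may be chosen with knowledge of the solution. Theorem 4.2 shows that geometrically decreasing parameters attain both exponents on every polyhedral problem.

Exponents of this size have a classical source, namely chains of inequalities $u_{l+1}^2\le u_l$. These underlie the error bounds of Wang and Pang [12] and Sturm [10]. Borwein, Li and Yao [3] and Drusvyatskiy, Li and Wolkowicz [7] turned Hölder error bounds into rates for projection methods, and our upper bound follows their pattern. Rates for majorization methods in terms of a Kurdyka–Łojasiewicz exponent appear in [2, 8]. Other algorithms, with guarantees on the objective value, are given in [4, 13]. To our knowledge, no lower bound was known for the algorithm of [1].

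The classical chain does not give the required lower bound, because smoothing can remove its degeneracy. We prove that for every polyhedral problem with a unique center, the smoothed minimizers lie within $O(p\ln(1/p))$ of the center, however poor the error bound is. For linear programs, the order $p$ is due to Cominetti and San Martín [6]. We also show that on the classical chain a suitable constant parameter needs only singly exponentially many iterations, whereas rapidly decreasing parameters need doubly exponentially many. The new feature of our construction is that it amplifies the bias caused by smoothing. The amplified bias makes the weights of the chain negligible whenever smoothing could otherwise help.

Section 2 states the problem and collects tools. Section 3 treats the accuracy of the smoothing, and Section 4 the upper bounds for the algorithm. The lower bounds are proved in Section 5.

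## 2 Problem Formulation and Preliminary Tools

Let $\Omega,\Omega_1,\dots,\Omega_m$ be nonempty closed convex subsets of the Euclidean space $\mathbb R^n$. Write $\Pi(x;\Omega_i)$ for the projection of $x$ onto $\Omega_i$ and $d_i(x):=d(x;\Omega_i)$ for the distance. The problem is
$$\text{minimize }\ \mathcal D(x):=\max_{1\le i\le m}d_i(x)\quad\text{subject to }x\in\Omega. \tag{2.1}$$
Denote its optimal value by $r$ and its solution set by $S$. As in [1], our *standing assumptions* are that at least one of the sets is bounded and that $r>0$. The problem is *polyhedral* if all the sets are polyhedra; this includes $\Omega=\mathbb R^n$. The letters $c$ and $C$ denote positive constants that may change from line to line.

For $p>0$ and $s\ge0$ put
$$g(s):=\frac{\sqrt{s+p^2}}{p},\qquad h(s):=e^{g(s)}.$$
The smoothing function and its majorization from [1] are
$$\mathcal D(x,p):=p\ln\sum_{i=1}^m h\big(d_i(x)^2\big),\qquad \mathcal G(x,u,p):=p\ln\sum_{i=1}^m h\big(\|x-\Pi(u;\Omega_i)\|^2\big).$$
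A *schedule* is any sequence $\{p_k\}_{k\ge1}$ of positive numbers. Given $x_0\in\Omega$, the minimization majorization algorithm is
$$x_k:=\operatorname*{arg\,min}_{x\in\Omega}\ \mathcal G(x,x_{k-1},p_k). \tag{2.2}$$
Constant schedules give Algorithm 2 of [1] and geometric schedules give Algorithm 4 of [1], in both cases with exact subproblem solutions.

We use two results of [1]. First, by [1, Theorem 3.6], the function $\mathcal D(x,p)$ is convex and continuously differentiable in $x$, increasing in $p$, and
$$\mathcal D(x)\le\mathcal D(x,p)\le\mathcal D(x)+p(1+\ln m). \tag{2.3}$$
Second, by [1, Corollary 4.5], if $p_k=p$ for all $k$, then a subsequence of $\{x_k\}$ converges to a minimizer of $\mathcal D(\cdot,p)$ on $\Omega$.

The *weights* of numbers $s_1,\dots,s_m\ge0$ are
$$w_i:=\frac{h'(s_i)}{\sum_jh'(s_j)},\qquad\text{where }\ h'(s)=\frac{e^{g(s)}}{2p^2g(s)}.$$
Since $g\ge1$, the function $h'$ is strictly increasing. Thus $h$ is convex and increasing, and the minimizer in (2.2) is unique. The gradient $\nabla_x\mathcal D(x,p)$ is a positive multiple of $\sum_iw_i(x-\Pi(x;\Omega_i))$, where the $w_i$ are the weights of the numbers $d_i(x)^2$.

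**Lemma 2.1** *The weights have the following properties.*

**(i)** *If $s_i\le s_j$ and $\Delta:=g(s_j)-g(s_i)$, then*
$$e^{-\Delta}\le w_i/w_j\le(1+\Delta)e^{-\Delta}\le2e^{-\Delta/2}.$$

**(ii)** *If $0\le t\le\max_i\sqrt{s_i}$, then $\sum_iw_is_i\ge t^2-4mpt$.*

*Proof* **(i)** We have $w_i/w_j=e^{-\Delta}g(s_j)/g(s_i)$. Since $g(s_i)\ge1$, the last quotient lies in $[1,1+\Delta]$.

**(ii)** We may assume that $t>4mp$. Let $\rho:=\max_i\sqrt{s_i}$ and $\Delta_i:=g(\rho^2)-g(s_i)$. Then
$$\rho^2-s_i\le2p^2g(\rho^2)\Delta_i\le4p\rho\,\Delta_i.$$
By (i), $w_i\Delta_i\le\Delta_i(1+\Delta_i)e^{-\Delta_i}\le1$. Hence $\sum_iw_is_i\ge\rho^2-4mp\rho\ge t^2-4mpt$. $\square$

The next lemma is a form of the error bound of Wang and Pang [12]. We give a proof because we need the exact dependence on the dimension.

**Lemma 2.2** *Let $f_1,\dots,f_N$ be convex polynomials of degree at most two on an affine space of dimension $n$. Put $\rho(x):=\max\{0,f_1(x),\dots,f_N(x)\}$, and suppose that $Z:=\{x\mid\rho(x)=0\}$ is nonempty. Then on each bounded set,*
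$$d(x;Z)\le C\rho(x)^{1/2^n}.$$
*Suppose further that $n\ge1$ and that, for some $z\in Z$, every nonconstant $f_i$ with $f_i(z)=0$ satisfies $\nabla f_i(z)\ne0$. Then the exponent can be replaced by $1/2^{n-1}$.*

*Proof* We use induction on $n$, the case $n=0$ being trivial. Discard the constant $f_i$; we may assume that some function remains. Since $\rho$ is bounded on bounded sets, an estimate with a larger exponent implies one with a smaller exponent.

If there is a point $\hat x$ with $f_i(\hat x)\le-\delta<0$ for all $i$, then $(\delta x+\rho(x)\hat x)/(\delta+\rho(x))\in Z$. In this case $d(x;Z)\le C\rho(x)$.

Otherwise fix $z\in Z$, chosen as in the additional hypothesis when it holds. This point minimizes $\max_if_i$, with value $0$. So there are a nonempty set $J$ of indices with $f_j(z)=0$ and numbers $\lambda_j>0$ with $\sum_J\lambda_j\nabla f_j(z)=0$. For $j\in J$, write $f_j(z+y)=\ell_j(y)+Q_j(y)$, where $\ell_j$ is linear and $Q_j$ is a nonnegative quadratic form. For $x=z+y$ we have
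$$\ell_j(y)\le\rho(x),\qquad\sum_J\lambda_j\ell_j(y)=0,\qquad\sum_J\lambda_jQ_j(y)\le C\rho(x).$$
Therefore $|\ell_j(y)|+Q_j(y)\le C\rho(x)$ for all $j\in J$.

The set $L:=z+\{y\mid\ell_j(y)=Q_j(y)=0\text{ for }j\in J\}$ is a proper affine subspace. The projection $x'$ of $x$ onto $L$ satisfies $\|x-x'\|\le C\rho(x)^{1/2}$, and so $\rho(x')\le C\rho(x)^{1/2}$. The induction hypothesis on $L$ now gives the estimate with exponent $1/2^{1+\dim L}$.

This proves the first assertion, and also the second when $\dim L\le n-2$. If $\dim L=n-1$ and the additional hypothesis holds, then $L=z+\ker\ell_j$ for $j\in J$. In that case $\|x-x'\|\le C\rho(x)$, and the same argument gives the exponent $1/2^{n-1}$. $\square$

Let $F$ be a nonempty face of a polyhedron and let $N_F$ be the normal cone along its relative interior. On the polyhedron $F+N_F$, the projection agrees with the projection onto the affine hull of $F$, and these sets cover $\mathbb R^n$. For a polyhedral problem, $\mathbb R^n$ is therefore a finite union of closed polyhedra, called *cells*, on each of which
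$$x-\Pi(x;\Omega_i)=P_ix+b_i,\qquad i=1,\dots,m. \tag{2.4}$$
Here each $P_i$ is an orthogonal projection matrix and $P_ib_i=b_i$.

**Proposition 2.3** *If (2.1) is polyhedral, then on each compact subset of $\Omega$,*
$$\mathcal D(x)^2-r^2\ge c\,d(x;S)^{2^{n-1}}.$$

*Proof* It suffices to treat each cell. If the cell does not meet $S$, the estimate follows from compactness. Otherwise apply Lemma 2.2 to the functions $\|P_ix+b_i\|^2-r^2$ together with the affine functions defining the cell and $\Omega$. Wherever one of these quadratic functions vanishes, its gradient has norm $2r>0$. So the second assertion of the lemma applies. $\square$

## 3 Accuracy of the Smoothing for Polyhedral Sylvester Problems

When the center is unique, the smoothed minimizers converge to it as $p\to0$ by [1, Proposition 3.9]. For polyhedral problems, (2.3) and Proposition 2.3 give the rate $O(p^{1/2^{n-1}})$. The true rate is much better.

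**Theorem 3.1** *Suppose that (2.1) is polyhedral and has a unique solution $\bar x$. Then there is a constant $C$ such that, for all sufficiently small $p>0$, every minimizer $y$ of $\mathcal D(\cdot,p)$ on $\Omega$ satisfies*
$$\|y-\bar x\|\le Cp\ln(1/p).$$

*Proof* Take $\bar x=0$ and suppose that the assertion fails. Then there is a sequence of pairs $(p,y)$, whose index we omit, with $p\to0$ and $\|y\|/(p\ln(1/p))\to\infty$. By (2.3) we have $\mathcal D(y)\le r+p(1+\ln m)$, so $y\to0$.

Pass to a subsequence along which $y/\|y\|\to\xi$, all the points $y$ lie in one cell, and all lie in the relative interior of one face of $\Omega$. The intersection of the cell with $\Omega$ is a polyhedron containing $0$ and the points $y$. It therefore contains $t\xi$ for all small $t>0$. On the cell,
$$d_i(x)^2=\|b_i\|^2+2\langle b_i,x\rangle+\|P_ix\|^2,\qquad\|b_i\|\le r.$$
If $\|b_i\|=r$, then $\langle b_i,\xi\rangle\le0$, because $d_i(y)\le r+o(\|y\|)$. Put
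$$I:=\{i\mid\|b_i\|=r,\ \langle b_i,\xi\rangle=0\}.$$
Far enough along the sequence,
$$d_i(y)=r+o(\|y\|)\quad(i\in I),\qquad d_i(y)\le r-c\|y\|\quad(i\notin I).$$
There is an index $j\in I$ with $P_j\xi\ne0$, since otherwise $t\xi$ would solve (2.1) for small $t>0$.

Let $w_i$ be the weights of the numbers $d_i(y)^2$. For $i\notin I$ we eventually have
$$g(d_j(y)^2)-g(d_i(y)^2)\ge\frac{d_j(y)-d_i(y)}p-1\ge2\ln(1/p).$$
Lemma 2.1(i) then gives $w_i\le2pw_j=o(w_j\|y\|)$.

The chosen face of $\Omega$ contains $0$, so $\xi$ is parallel to it. Hence the derivative of $\mathcal D(\cdot,p)$ at $y$ in the direction $\xi$ vanishes, that is,
$$\sum_{i\in I}w_i\langle P_iy,P_i\xi\rangle=-\sum_{i\notin I}w_i\langle P_iy+b_i,\xi\rangle=o(w_j\|y\|).$$
On the left, a term with $P_i\xi=0$ is exactly zero. Every other term equals $w_i\|y\|(\|P_i\xi\|^2+o(1))$ and is eventually positive. So the left side is eventually at least $cw_j\|y\|$, a contradiction. $\square$

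Proposition 5.2(iii) below shows that the logarithm cannot be removed.

## 4 Convergence Rate of the Minimization Majorization Algorithm

Consider one step of (2.2), from $u=x_{k-1}$ to $v=x_k$, with $p=p_k$. Put
$$a_i:=\Pi(u;\Omega_i),\qquad s_i:=\|v-a_i\|^2,$$
and let $w_i$ be the weights of the $s_i$. The optimality condition for $v$ is
$$\Big\langle\sum_iw_i(v-a_i),\,z-v\Big\rangle\ge0\quad\text{for all }z\in\Omega. \tag{4.1}$$
In particular, $v=\sum_iw_ia_i$ when $\Omega=\mathbb R^n$. The next lemma is a smoothed counterpart of the gradient mapping inequality for minimax problems in [9, Section 2.3].

**Lemma 4.1** *For every $z\in\Omega$,*
$$\|v-z\|^2\le\|u-z\|^2+\sum_iw_i\big(d_i(z)^2-s_i\big). \tag{4.2}$$
*Consequently, whenever $0\le t\le\mathcal D(v)$,*
$$\|v-z\|^2\le\|u-z\|^2+\mathcal D(z)^2-t^2+4mpt. \tag{4.3}$$

*Proof* By (4.1), $\sum_iw_i\|z-a_i\|^2\ge\|z-v\|^2+\sum_iw_is_i$. With $a_i':=\Pi(z;\Omega_i)$, the characterization of the projection $a_i$ gives
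$$\|z-u\|^2+d_i(z)^2-\|z-a_i\|^2=\|z-u-a_i'+a_i\|^2-2\langle u-a_i,a_i'-a_i\rangle\ge0.$$
These two inequalities prove (4.2). Since $\max_i\sqrt{s_i}\ge\mathcal D(v)$, Lemma 2.1(ii) gives (4.3). $\square$

**Theorem 4.2** *Let the schedule be nonincreasing and summable.*

**(i)** *The iterates (2.2) converge to a point $\bar x\in S$, and $\mathcal D(x_k)-r=O(1/k)$.*

**(ii)** *If in addition (2.1) is polyhedral, $n\ge3$, and $p_k=O(k^{-2})$, then*
$$\|x_k-\bar x\|=O(k^{-1/\nu}),\qquad\mathcal D(x_k)-r=O(k^{-1-2/\nu}).$$

*Proof* **(i)** Taking $z\in S$ and $t=r$ in (4.3) shows that $\{x_k\}$ is bounded. Taking $t=\mathcal D(x_k)$ then gives
$$\|x_k-z\|^2+\mathcal D(x_k)^2-r^2\le\|x_{k-1}-z\|^2+Cp_k\quad\text{for all }z\in S. \tag{4.4}$$
Summing over $k$ shows that $\mathcal D(x_k)\to r$, so there is a cluster point $\bar x\in S$. By (4.4) with $z=\bar x$ and the summability of $\{p_k\}$, the whole sequence converges to $\bar x$.

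For $k\ge2$, majorization and monotonicity in $p$ give
$$\mathcal D(x_k,p_k)\le\mathcal G(x_k,x_{k-1},p_k)\le\mathcal D(x_{k-1},p_k)\le\mathcal D(x_{k-1},p_{k-1}).$$
By (2.3), it follows that $\mathcal D(x_k)\le\mathcal D(x_j)+p_j(1+\ln m)$ for $1\le j\le k$. Put $\delta_k:=d(x_k;S)^2$. Sum (4.4) over the steps $i+1,\dots,k$ with $z=\Pi(x_i;S)$, and use $\mathcal D^2-r^2\ge2r(\mathcal D-r)$. This yields
$$(k-i)\big(\mathcal D(x_k)-r\big)\le C\Big(\delta_i+\sum_{j>i}p_j\Big),\qquad0\le i<k. \tag{4.5}$$
The choice $i=0$ completes the proof of (i).

**(ii)** Put $\alpha:=2/\nu\le1$. By (4.4) and Proposition 2.3,
$$\delta_k+c\,\delta_k^{1+1/\alpha}\le\delta_{k-1}+Ck^{-2}.$$
Choose $M\ge\delta_1$ with $cM^{1+1/\alpha}\ge2M+C$. If $k\ge2$ and $\delta_{k-1}\le M(k-1)^{-\alpha}$, then the right side is at most
$$Mk^{-\alpha}+(2M+C)k^{-1-\alpha}\le Mk^{-\alpha}+c\,(Mk^{-\alpha})^{1+1/\alpha}.$$
So $\delta_k\le Mk^{-\alpha}$ for all $k\ge1$, by induction.

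For $z=\Pi(x_k;S)$, summing (4.4) over all later steps gives $\|\bar x-z\|^2\le\delta_k+C/k$. Hence $\|x_k-\bar x\|=O(k^{-\alpha/2})$. The estimate for the radius follows from (4.5) with $i=\lfloor k/2\rfloor$. $\square$

The theorem applies to every geometric schedule with a fixed ratio in $(0,1)$, and it does not require a unique solution.

## 5 Lower Bounds for Cubes

In this section $\Omega=\mathbb R^n$ and $n\ge3$. Coordinates are numbered $0,1,\dots,q$, where $q:=n-1$. Subscripts on $u,v,y,z$ denote coordinates, while $x_k$ remains the $k$th iterate.

Put $I(t):=[t,t+2]$. We describe a cube of side $2$ by listing its sides in some coordinates; all unlisted sides are $[-1,1]$. The *mirror image* of a cube is obtained by changing the sign of coordinate $0$.

We begin with the classical chain, on which the choice of schedule makes a very large difference.

**Example 5.1** Let $A$ have side $I(1)$ in coordinate $0$ and side $I(-2)$ in coordinate $1$. For $1\le l\le q$, let $K_l$ have side $I(1)$ in coordinate $l$ and, if $l<q$, side $I(-2)$ in coordinate $l+1$. The targets are $A$, its mirror image, and $K_1,\dots,K_q$. Thus $m=n+1$.

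If $\mathcal D(u)\le1$, then $A$ and its mirror image force $u_0=0$ and $u_1\le0$. Each $K_l$ in turn forces $u_l=0$ and, if $l<q$, also $u_{l+1}\le0$. Hence $r=1$ and $S=\{0\}$.

On $R_0:=\{0\}\times[0,1]^q$, the squared distances to the targets are
$$1+u_1^2\quad\text{and}\quad(1-u_l)^2+u_{l+1}^2\quad(1\le l\le q),\qquad\text{where }u_{q+1}:=0. \tag{5.1}$$
By symmetry and the identity $v=\sum_iw_ia_i$, iterates starting in $R_0$ stay in $R_0$.

**Proposition 5.2** *In Example 5.1, let $x_0=(0,\dots,0,\frac12)$.*

**(i)** *If $\sum_kp_k\le1/(180m)$, then $\|x_k\|\ge1/6$ for all $k\le2^{2^{n-1}}/45$.*

**(ii)** *If $0<\varepsilon\le1$ and the schedule is constant with $p=(\varepsilon/(16n^2))^2$, then $\|x_k\|\le\varepsilon$ for all $k\ge(16n^2/\varepsilon)^{2n+6}$.*

**(iii)** *For all sufficiently small $p$, the function $\mathcal D(\cdot,p)$ has a minimizer $y$ with $\|y\|\ge\frac12p\ln(1/p)$.*

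*Proof* **(i)** Define $z\in R_0$ by $z_q=1/2$ and $z_l=z_{l+1}^2$ for $1\le l<q$. Then $\mathcal D(z)^2=1+2^{-2^q}$ and $\|x_0-z\|^2<1/15$. For $k$ in the stated range, (4.3) with $t=1$ gives
$$\|x_k-z\|^2\le\tfrac1{15}+\tfrac1{45}+\tfrac1{45}=\tfrac19.$$
So the last coordinate of $x_k$ is at least $1/6$.

**(ii)** By [1, Corollary 4.5], $\mathcal D(\cdot,p)$ has a minimizer $y\in R_0$. For each target put
$$G_i:=\sqrt{d_i(y)^2+p^2},\qquad\lambda_i:=e^{(G_i-\mathcal D(y,p))/p},\qquad\omega_i:=\lambda_i/G_i.$$
Since $G_i\le\mathcal D(y,p)\le1+p(1+\ln m)\le2$, we have
$$\omega_i\ge\frac{e^{(d_i(y)-1)/p}}{2em}. \tag{5.2}$$
In particular, $\omega_i\ge1/(15m)\ge p$ whenever $d_i(y)\ge1-p$. This applies to $A$ and its mirror image.

Let $\omega_l$ belong to $K_l$, and let $\omega_0$ be the sum for $A$ and its mirror image. Stationarity at $y$ reads
$$\omega_{l-1}y_l=\omega_l(1-y_l),\qquad1\le l\le q. \tag{5.3}$$
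If $y_l\ge p$, then $\omega_l\ge p\,\omega_{l-1}$. If $y_l<p$, then $\omega_l\ge p$ by (5.1) and (5.2). Consequently every target has $\omega_i\ge p^n$, and so $\lambda_i\ge p^{n+1}$.

We first bound $\|y\|$. Since $\mathcal D(y,p)\ge1$,
$$d_i(y)\ge G_i-p\ge1-(n+2)p\ln(1/p)\ge1-\delta,\qquad\delta:=2n\sqrt p=\frac{\varepsilon}{8n}.$$
By (5.1), $y_l\le2y_l-y_l^2\le y_{l+1}^2+2\delta$. Downward induction gives $y_l\le4\delta$ for all $l$. Hence $\|y\|\le\varepsilon/2$.

Next we bound $\|x_k-y\|$. Put $H(x):=\sum_ih(d_i(x)^2)$, and note that $h'(d_i(y)^2)=H(y)\omega_i/(2p)$. On $R_0$, the sum $\sum_i\omega_id_i^2$ over all targets is quadratic and has zero gradient at $y$. Each of the coordinates $1,\dots,q$ is squared in at least one of its terms. The convexity of $h$ therefore gives
$$H(v)\ge H(y)\big(1+p^n\|v-y\|^2\big)\quad\text{for }v\in R_0.$$
For a step from $u$ to $v$, use the convexity of $h$, the bound $h'\le h/(2p^2)$, and the inequalities $\sum_ih(s_i)\ge H(v)\ge H(y)$. Since $p^n\|v-y\|^2\le1$, we obtain
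$$\sum_iw_i\big(s_i-d_i(y)^2\big)\ge2p^2\Big(1-\frac{H(y)}{H(v)}\Big)\ge p^{n+2}\|v-y\|^2.$$
By (4.2), $\|x_k-y\|^2\le n(1+p^{n+2})^{-k}$. For $k\ge p^{-n-3}$ this is at most $np\le\varepsilon^2/4$, which proves (ii).

**(iii)** Take $y$ as in (ii). Since $\omega_0\le1$, relations (5.2) and (5.3) give
$$y_1\ge\frac{(1-y_1)e^{-y_1/p}}{2em}.$$
If $y_1<\frac12p\ln(1/p)$, the right side is at least $c\sqrt p$. This is impossible for small $p$. $\square$

We now modify the chain so that no schedule helps. Two new cubes, $B$ and $E$, pull coordinates $1$ and $q$ upward with a very small slope $\kappa$. Their weights can be small only if these coordinates are large compared with $p$. Every link of the chain gains slack from coordinate $1$ with a slope of order one. Unless the link is nearly violated, its weight is therefore a high power of a small number.

**Example 5.3** Put
$$T:=2^{n+3},\qquad\kappa:=\frac{2T}{T^2+1},\qquad\beta:=\frac{T^2-1}{T^2+1},\qquad a:=\frac9{25}.$$
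Then $\kappa^2+\beta^2=1$ and $1/T\le\kappa\le2/T$. The targets are the following $n+1$ cubes and their mirror images.

| Cube | Side $0$ | Side $1$ | Other listed sides |
|---|---|---|---|
| $A$ | $I(1)$ | $I(-2)$ | none |
| $B$ | $I(\beta)$ | $I(\kappa)$ | none |
| $E$ | $I(\beta)$ | $I(-2)$ | side $q$ is $I(\kappa)$ |
| $K_2$ | $I(3/5)$ | $I(4/5)$ | side $2$ is $I(-2)$ |
| $K_l$, $3\le l\le q$ | $I(12/25)$ | $I(4/5)$ | side $l-1$ is $I(a)$; side $l$ is $I(-2)$ |

Every target is at distance $1$ from the origin. If $\mathcal D(u)\le1$, then $A$ and its mirror image force $u_0=0$ and $u_1\le0$. For $l=2,\dots,q$ in turn, $K_l$ forces $u_{l-1}=0$ and $u_l\le0$. Finally, $E$ forces $u_q=0$. Thus $r=1$ and $S=\{0\}$.

Let
$$R:=[-a,a]\times[0,\tfrac45]\times[0,a]^{q-1},$$
and consider a step from $u\in R$ to $v$ with any $p>0$. The projections of $u$ onto a cube and onto its mirror image are mirror images of each other. Since $v$ is unique, $v_0=0$. So the two cubes of each pair have the same value $s_i$ and the same weight.

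Write $s_A,s_B,s_E,s_2,\dots,s_q$ for these values and $w_A,w_B,w_E,w_2,\dots,w_q$ for the total weights of the pairs. These weights sum to $1$, and Lemma 2.1(i) applies to their ratios. With $\mu:=\max\{\kappa,u_1\}$, the identity $v=\sum_iw_ia_i$ reads
$$\begin{aligned}
v_1&=\mu w_B+\tfrac45(w_2+\dots+w_q),\\
v_l&=(1-w_l-w_{l+1})u_l+aw_{l+1}\qquad(2\le l<q),\\
v_q&=(1-w_q-w_E)u_q+w_E\max\{\kappa,u_q\}.
\end{aligned}\tag{5.4}$$
In particular, $v\in R$.

The following estimate is the key step. Its conclusion does not depend on $p$.

**Lemma 5.4** *In Example 5.3, let $u\in R$, $p>0$ and $0<\tau\le T^{-4}$. Suppose that $v_q\le\tau$. If $2\le l\le q$ and $v_l^2\le av_{l-1}$, then $w_l\le\tau^\nu$.*

*Proof* We have $s_A=1+v_1^2+\sum_{j\ge2}(v_j-u_j)^2$. With $\bar u:=\min\{\kappa,u_q\}$, direct expansion gives
$$\begin{aligned}
s_B-s_A&=(\mu-v_1)^2-v_1^2-\kappa^2,\\
s_E-s_A&=-\bar u^2-2(\kappa-\bar u)v_q\le0,\\
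s_j-s_A&\le v_j^2-av_{j-1}-v_1\qquad(2\le j\le q).
\end{aligned}\tag{5.5}$$
To check the last line for $j\ge3$, drop the terms $-(v_j-u_j)^2$ and $-(v_{j-1}-u_{j-1})^2$ from the expansion. What remains is
$$v_j^2-v_{j-1}(2a-v_{j-1})-\tfrac85v_1,$$
and $v_{j-1}\le a$. For $j=2$, what remains is $v_2^2-\frac85v_1$, and $\frac85\ge1+a$.

*Step 1: the pair $A$ has substantial weight.* Call a pair *heavy* if its value $s$ exceeds $s_A$, or equivalently if its weight exceeds $w_A$. By (5.4) and (5.5):

- The pair $E$ is not heavy.
- If $B$ is heavy, then $v_1<\mu/2$, so $w_B<1/2$.
- If some $K_j$ is heavy, then $v_1<a^2$, so $w_2+\dots+w_q\le\frac54a^2<\frac14$.

The heavy pairs thus have total weight less than $3/4$. Also, either $w_q\le w_A$ or $w_q<1/4$. Since there are $n+1$ pairs,
$$w_A\ge\frac1{4(n+1)}\ge\frac1T,\qquad w_q\le\frac12. \tag{5.6}$$

*Step 2: one of the pairs $B,E$ has small weight although its value is not much below $s_A$.* We claim that some $X\in\{B,E\}$ satisfies
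$$w_X\le\tau/\kappa,\qquad s_X\ge s_A-2\kappa v_1. \tag{5.7}$$
Note that $\tau\le\kappa/2$.

If $v_1\le v_q$, take $X=B$. By (5.4), $\kappa w_B\le v_1\le\tau$. Since $v_1\le\kappa\le\mu$, we have $(\mu-v_1)^2\ge(\kappa-v_1)^2$. Hence $s_B-s_A\ge-2\kappa v_1$.

If $v_1>v_q$, take $X=E$. By (5.4), $\kappa w_E\le v_q\le\tau$. By (5.4) and (5.6), $v_q\ge(1-w_q)u_q\ge u_q/2$. So $u_q\le2v_q\le\kappa$, and
$$s_E-s_A=u_q(2v_q-u_q)-2\kappa v_q\ge-2\kappa v_1.$$
This proves (5.7).

*Step 3: amplification.* By (5.6) and (5.7),
$$w_X/w_A\le T^2\tau\le\sqrt\tau<1.$$
Thus $s_X<s_A$, and Lemma 2.1(i) gives $g(s_A)-g(s_X)\ge\frac12\ln(1/\tau)$.

The hypothesis on $l$ and (5.5) give $s_l\le s_A-v_1$. The function $f(t):=g(s_A)-g(s_A-t)$ is convex and increasing on $[0,s_A]$, with $f(0)=0$. Therefore
$$\tfrac12\ln(1/\tau)\le f(2\kappa v_1)\le2\kappa f(v_1)\le2\kappa\big(g(s_A)-g(s_l)\big).$$
Since $\kappa\le2/T$, it follows that $g(s_A)-g(s_l)\ge\frac T8\ln(1/\tau)$. Applying Lemma 2.1(i) once more,
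$$w_l\le w_l/w_A\le2\tau^{T/16}=2\tau^{\nu+2}\le\tau^\nu.\qquad\square$$

**Theorem 5.5** *Let $n\ge3$ and $\nu=2^{n-1}-2$. There are an integer $\Lambda$ with $2^{4n+16}<\Lambda<2^{4n+17}$ and $2n+2$ axis-parallel cubes of side $2\Lambda$, with centers in $\mathbb Z^n\cap[-2\Lambda,2\Lambda]^n$, such that the following holds.*

*Problem (2.1) with these targets and $\Omega=\mathbb R^n$ has $r=\Lambda$ and $S=\{0\}$. For every $x_0\in[26,\Lambda/3]^n$, every schedule and every $k\ge1$, the iterates (2.2) satisfy*
$$\|x_k\|\ge12\,k^{-1/\nu},\qquad\mathcal D(x_k)-r\ge c_n\,k^{-1-2/\nu},$$
*where $c_n>0$ depends only on $n$.*

*Proof* We first work with Example 5.3 and rescale at the end. Let $t_j$ denote the last coordinate of $x_j$. Assume that $x_0\in R$ and $t_0\ge T^{-4}$. Fix $k\ge1$ and put
$$\tau:=T^{-4}k^{-1/\nu}.$$
We show that $t_k\ge\tau/2$.

Let $k_0\le k$ be the last index with $t_{k_0}\ge\tau$. We may assume that $N:=k-k_0>0$. Every sum below runs over the $N$ steps $k_0+1,\dots,k$. In each of these steps $v_q<\tau$, so Lemma 5.4 is available.

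For $1\le l\le q$ define the thresholds
$$\theta_l:=a(\tau/a)^{2^{q-l}}.$$
Then $\theta_q=\tau$ and $\theta_{l+1}^2=a\theta_l$. In each step, put $\chi_l:=1$ if $v_l\le\theta_l$ and $\chi_l:=0$ otherwise. If $\chi_{l+1}=1$ and $\chi_l=0$, then $v_{l+1}^2\le av_l$. So Lemma 5.4 yields
$$\chi_{l+1}w_{l+1}\le\chi_lw_{l+1}+\tau^\nu,\qquad1\le l<q. \tag{5.8}$$

Put $J_1:=N$ and $J_l:=\sum\chi_lw_l$ for $2\le l\le q$. Put also $\gamma_l:=2\theta_l/a$, and note that $\gamma_l\le1/5$. We claim that
$$J_{l+1}\le N\tau^\nu+\gamma_l(1+J_l),\qquad1\le l<q. \tag{5.9}$$
For $l=1$ this follows from (5.8), because (5.4) gives $\chi_1w_2\le\frac54\theta_1\le\gamma_1$. For $2\le l<q$, each step satisfies
$$\min\{v_l,\theta_l\}-\min\{u_l,\theta_l\}\ge\chi_l\Big(\frac a2w_{l+1}-\theta_lw_l\Big). \tag{5.10}$$
Indeed, if $\chi_l=0$, the left side is nonnegative. If $\chi_l=1$, then (5.4) gives
$$v_l\ge\min\{u_l,\theta_l\}-(w_l+w_{l+1})\theta_l+aw_{l+1},$$
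and $\theta_l\le a/2$. The left sides of (5.10) telescope to a sum of at most $\theta_l$. Hence $\sum\chi_lw_{l+1}\le\gamma_l(1+J_l)$, and (5.8) gives (5.9).

By induction, (5.9) implies
$$J_l\le\tfrac14+\tfrac54N\tau^\nu+N\gamma_1\cdots\gamma_{l-1},\qquad1\le l\le q.$$
Since $2+4+\dots+2^{q-1}=\nu$ and $q-1\le\nu/2$, we have
$$\gamma_1\cdots\gamma_{q-1}=2^{q-1}(\tau/a)^\nu\le(4\tau)^\nu.$$
Therefore
$$J_q\le\tfrac14+2k(4\tau)^\nu=\tfrac14+2(4T^{-4})^\nu\le\tfrac12.$$
In all $N$ steps $\chi_q=1$, so $J_q=\sum w_q$. By (5.4),
$$t_k\ge t_{k_0}\prod(1-w_q)\ge\tau(1-J_q)\ge\tau/2.$$

Now dilate the example by $\Lambda:=25T^2(T^2+1)$. The centers become integer vectors in $[-2\Lambda,2\Lambda]^n$, and $25\le\Lambda T^{-4}\le26$. The iteration (2.2) commutes with this dilation when each $p_k$ is also multiplied by $\Lambda$. Every point of $[26,\Lambda/3]^n$ corresponds to a starting point allowed above. Hence
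$$\|x_k\|\ge\Lambda\tau/2\ge12k^{-1/\nu}.$$

Finally, all iterates lie in the compact set $\Lambda R$. Proposition 2.3 gives $\mathcal D(x_k)-r\ge c\|x_k\|^{\nu+2}$ there, with $c$ depending only on $n$. This proves the bound for the radius. $\square$

**Remark 5.6** In Theorem 5.5 the error in the center is at least $6$ during the first $2^{2^{n-1}-2}$ iterations. For $n=10$ the example consists of $22$ cubes, and this number is $2^{510}$. Since the bound holds for each individual schedule, it also holds for adaptive and randomized rules for choosing $p_k$.

## 6 Concluding Remarks

For polyhedral problems in $\mathbb R^n$, $n\ge3$, with positive optimal radius, the iteration (2.2) has worst-case orders $k^{-1/\nu}$ for the center and $k^{-1-2/\nu}$ for the radius. A geometric schedule attains both, and no schedule improves either one, even for congruent axis-parallel cubes. In particular, the exponent in the general $O(1/k)$ bound for the radius cannot be increased uniformly in the dimension. The slowness comes from the iteration itself, since on these cubes the smoothed minimizers are within $O(p\ln(1/p))$ of the center as $p\to0$.

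Our lower bound concerns exact subproblem solutions, as does the convergence theory of [1]. It does not cover truncated inner iterations or extrapolation between outer steps. In addition, the error $6$ in Remark 5.6 is a fraction $2^{-\Theta(n)}$ of the side of the cubes. Proposition 5.2(i) gives a constant fraction, but only for schedules with a small sum. We do not know whether a constant fraction can be forced for doubly exponentially many iterations under every schedule.
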